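# Sharp Error Bounds for the Weierstrass Sampler without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Weierstrass sampler, also known as the split Gibbs sampler, replaces a product of $m$ subset posteriors by the product of their smoothed versions. Existing error bounds are quadratic in the bandwidth $h$ only when the subset posteriors are smooth. In this article, we remove this requirement. For arbitrary log-concave subset posteriors, which may have kinks, jumps and different supports, the total variation error is at most a universal constant times $h^2\{J\log(em)+G\sqrt J\}$. Here $J$ is the Fisher information of the full posterior and $G$ is the largest norm of an average subset score. A matching lower bound holds for every dimension, every bandwidth and every $m\ge2$. We also show that a log-concave posterior has error $O(h^2)$ under all of its log-concave factorizations if and only if $J<\infty$. Extensions cover general symmetric kernels and multimodal posteriors.

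*Keywords*: Fisher information; Log-concavity; Parallel MCMC; Split Gibbs sampler; Total variation; Weierstrass transform.

## 1 Introduction

When a data set is spread over many machines, the posterior is a product of subset posteriors, and each machine can access only its own factor. The Weierstrass sampler of Wang and Dunson (2013) gives each machine a noisy copy of the parameter. The copies can be updated in parallel, at the price of a bias. Small noise makes the resulting Gibbs sampler slow, so it matters how much noise a given accuracy allows. The same construction underlies the split Gibbs sampler (Vono et al., 2019) and global consensus Monte Carlo (Rendell et al., 2021).

Earlier work controls the bias under three kinds of assumptions. The first is smoothness of the subset densities. Theorem 1 of Wang and Dunson (2013) then gives an error of order $h^2$, with a constant that is typically exponential in the dimension $p$. The second is smoothness and convexity of the potentials, that is, of the negative log densities. Vono et al. (2021) treat a single factor, and Vono et al. (2022) treat strongly convex, centered factors. Their bounds have leading order $h^2p\sum_iM_i$, where $M_i$ bounds the Hessian of the $i$th potential. Plassier et al. (2021) give a related Wasserstein bound. The third assumption is that the potentials are $L_i$-Lipschitz. This allows kinks, but the available bound has order $h\sqrt p\sum_iL_i$ (Vono et al., 2021, 2022). More recently, Wang et al. (2026) removed the bias for linear Gaussian likelihoods.

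These results leave open whether smoothness is needed for the quadratic rate. We show that it is not. For log-concave factors we determine the worst-case error up to universal constants, and we find the exact condition on the full posterior under which the rate is quadratic.

Section 2 describes the approximation and the idea of the analysis, and Section 3 fixes notation. Section 4 states the error bounds. Section 5 applies them to the two Weierstrass samplers, and Section 6 gives examples. We close with a discussion in Section 7. All proofs are in the Appendix.

## 2 Motivation

Let $f_1,\dots,f_m$ be the subset posteriors on $\mathbb R^p$, and let $Z_1,\dots,Z_m$ be independent draws from symmetric kernels. The full posterior and its Weierstrass approximation are
$$
f=C^{-1}\prod_{i=1}^m f_i,\qquad \tilde f=C_W^{-1}\prod_{i=1}^m W_if_i,\qquad W_if_i(\theta)=E f_i(\theta+Z_i),
$$
where $C$ and $C_W$ are normalizing constants. Write $\|f-\tilde f\|=\frac12\int|f-\tilde f|$. For sufficiently small kernel covariances $H_i$, Wang and Dunson (2013) give the bound
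$$
\|f-\tilde f\|\le 2r_0r_1^{-2}\sum_{i=1}^m \operatorname{tr}H_i. \tag{1}
$$
Here $r_1^{-2}$ is proportional to the largest second derivative of the $f_i$, and $r_0$ measures their overlap. This bound has three limitations.

1. *Smoothness of every subset.* A Laplace prior or a hinge loss creates kinks. A subset with no successes in a binomial model creates a jump, even when the full posterior is regular.
2. *Dependence on the dimension.* Wang and Dunson estimate $r_0\approx\{em/(m-1)\}^{p/2}$ in regular models.
3. *Accumulation over subsets.* The bound adds $m$ separate errors, and so cannot show how these errors interact.

Our analysis uses a one-sided comparison. Smoothing can lower $f_i$ only through the second differences of $-\log f_i$. For log-concave factors these differences are nonnegative and sum to those of $-\log f$, so the full posterior controls the mass that is lost. The mass that is gained matters only through $C_W$, which Prékopa's theorem controls. A maximal inequality for log-concave functions then turns the sum over subsets into a maximum.

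## 3 Preliminaries

Except in Theorem 5, we assume throughout that $f_i=e^{-U_i}$ with $U_i:\mathbb R^p\to(-\infty,\infty]$ convex and Borel, and that $0<C<\infty$. We call this a *log-concave factorization* of $f$. The factors need not be continuous or integrable. Put $U=\sum_iU_i$.

The Fisher information of the full posterior is
$$
J=J(f)=4\int|\nabla\sqrt f|^2=E_f|\nabla U|^2
$$
if $\sqrt f$ belongs to the Sobolev space $W^{1,2}(\mathbb R^p)$, and $J=\infty$ otherwise.

Disagreement between subsets is measured by *offsets* $g_1,\dots,g_m\in\mathbb R^p$. These are vectors satisfying
$$
F(y):=C^{-1}\int\prod_i f_i(\theta+y_i)\,d\theta\le\exp\Big(-\sum_i\langle g_i,y_i\rangle\Big)\quad\text{for all }y_1,\dots,y_m. \tag{2}
$$
By Lemma 1 in the Appendix, offsets always exist and sum to zero. When $J<\infty$ they are given by
$$
g_i=E_f\nabla U_i .
$$
Replacing each $f_i$ by $f_ie^{\langle g_i,\cdot\rangle}$ leaves $f$ unchanged and makes the offsets zero. Vono et al. (2022) use the analogous centering at the mode.

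By *Gaussian kernels* we mean $Z_i\sim N(0,H_i)$ with $0\preceq H_i\preceq h_i^2I_p$ and $h_i\ge0$. For independent standard normal scalars $N_i$, define
$$
h=\max_i h_i,\qquad \bar h^2=E\max_i h_i^2N_i^2 .
$$
Since $P(N_i^2>x)\le e^{-x/2}$, we have
$$
h^2\le\bar h^2\le\min\Big\{\sum_ih_i^2,\ 2h^2\log(em)\Big\}.
$$
For equal bandwidths, $\bar h^2$ has exact order $h^2\log(em)$.

## 4 Approximation error

### 4.1 Gaussian kernels

Our main result places no restriction on the bandwidths.

**Theorem 1.** *For a log-concave factorization with $J<\infty$ and Gaussian kernels, $\tilde f$ is proper and*
$$
\|f-\tilde f\|\le 36\,J\bar h^2+12\sqrt J\,\max_i|H_ig_i|. \tag{3}
$$
*Moreover,*
$$
\|f-\tilde f\|\le \frac54J\bar h^2+\frac12\sum_i g_i^TH_ig_i. \tag{4}
$$

Bound (4) has smaller constants and is convenient for nearly centered factors. Bound (3) has the optimal form, as the next result shows.

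**Theorem 2.** *There is a universal constant $c>0$ with the following property. Fix $p\ge1$, $m\ge2$, $J_0>0$, $G\ge0$ and $H_i=h_i^2I_p$. Let $\mathcal E$ be the supremum of $\|f-\tilde f\|$ over log-concave probability densities $f_1,\dots,f_m$ with $C>0$, $J(f)\le J_0$ and $\max_i|g_i|\le G$. Then*
$$
c\min\{1,\ J_0\bar h^2+h^2G\sqrt{J_0}\}\le\mathcal E\le36\min\{1,\ J_0\bar h^2+h^2G\sqrt{J_0}\}.
$$

For centered factors and equal bandwidths, the worst-case error is therefore of order $\min\{1,h^2J_0\log m\}$. In particular, the logarithm cannot be removed.

### 4.2 Necessity of finite Fisher information

The Fisher information is infinite when, for example, the full posterior itself has a jump. Two quantities describe this case. The first is the total variation of the gradient,
$$
V=\sup_{\delta>0}\int|\nabla f_\delta|,\qquad f_\delta=f*N(0,\delta^2I_p).
$$
It is finite for every log-concave density. Indeed, unimodality along lines gives $V\le2\sum_j\int\sup_{\theta_j}f\,d\theta_{-j}$, and $f$ is bounded with exponential tails. The second is the average squared Hellinger distance
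$$
\omega_h=1-E\int\sqrt{f(\theta+h\xi)f(\theta-h\xi)}\,d\theta,\qquad \xi\sim N(0,I_p).
$$

**Theorem 3.** *Let $f$ be any log-concave density, and use Gaussian kernels.*

*(a) Every log-concave factorization of $f$ satisfies $\|f-\tilde f\|\le4V\bar h+\frac12\sum_ig_i^TH_ig_i$.*

*(b) Fix $m\ge2$, take $H_i=h^2I_p$, and suppose $J=\infty$. Then $\omega_h/h^2\to\infty$ as $h\to0$. Every log-concave factorization satisfies $\limsup_{h\to0}\|f-\tilde f\|/\omega_h\le m$. The factorization $f_i=f^{1/m}$ satisfies $\liminf_{h\to0}\|f-\tilde f\|/\omega_h\ge1/2$.*

*Consequently, for fixed $m\ge2$, the error is $O(h^2)$ for every log-concave factorization of $f$ if and only if $J<\infty$.*

### 4.3 General kernels and multimodal posteriors

Bound (4) extends to any symmetric kernel.

**Theorem 4.** *Consider a log-concave factorization with $J<\infty$. Let $Z_i=h_i\xi_i$, where the $\xi_i$ are independent copies of a symmetric random vector, and let $\theta\sim f$ be independent of them. Whenever the right side below is less than one, $\tilde f$ is proper and*
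$$
\|f-\tilde f\|\le\frac54E\max_i\langle\nabla U(\theta),Z_i\rangle^2+\sum_i\log Ee^{\langle g_i,Z_i\rangle}.
$$

For centered factors in one dimension and a kernel supported on $[-1,1]$, this gives $\frac54h^2J$ regardless of the number of subsets.

Log-concavity can also be relaxed to a lower bound on curvature. No isoperimetric assumption is needed, so the posterior may have well separated modes.

**Theorem 5.** *Suppose that $U_i+\lambda_i|\cdot|^2/2$ is convex for some $\lambda_i\ge0$, that $0<C<\infty$, and that $J<\infty$. Use Gaussian kernels with $\lambda_ih_i^2\le1/2$. Whenever the right side below is finite, $\tilde f$ is proper and*
$$
\|f-\tilde f\|\le\frac54\bar h^2\Big(J+p\sum_i\lambda_i\Big)+p\sum_i\lambda_ih_i^2+\log E_f\exp\Big(\sum_ih_i^2|\nabla U_i|^2\Big).
$$

The right side is $O(h^2)$ as soon as $\sum_i|\nabla U_i|^2$ has some finite exponential moment under $f$. This holds when each subset posterior is a finite mixture of normals with a common covariance, as in the bimodal example of Wang and Dunson (2013).

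## 5 Weierstrass refinement and rejection sampling

With $H_i=h^2I_p$, the refinement sampler alternates the updates
$$
t_i\mid\theta\ \propto\ f_i(t_i)e^{-|t_i-\theta|^2/(2h^2)},\qquad \theta\mid t\sim N(\bar t,h^2I_p/m),
$$
where $\bar t=m^{-1}\sum_it_i$. The invariant density for $\theta$ is $\tilde f$. Vono et al. (2022) found the contraction rate of this chain under strong convexity. Combining that rate with Theorem 1 gives the following guarantee.

**Corollary 1.** *Suppose that each $U_i-\alpha|\cdot|^2/2$ is convex for some $\alpha>0$, and that $J<\infty$. Put $G=\max_i|g_i|$. After $k\ge1$ refinement steps from $\theta_0$, the law $\mu_k$ of the draw satisfies*
$$
\|\mu_k-f\|\le h^2\{72J\log(em)+12G\sqrt J\}+\frac{\sqrt m\,E_{\tilde f}|\theta-\theta_0|}{h(1+\alpha h^2)^k}.
$$

For accuracy $\epsilon$, one may thus take $h^2$ proportional to $\epsilon$, and the number of steps grows as $\epsilon^{-1}$ up to a logarithm. A first-order bias bound gives $\epsilon^{-2}$ by the same argument.

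The rejection sampler of Wang and Dunson (2013, Theorem 3) returns a draw from a density proportional to $f_j\prod_{i\ne j}W_if_i$. This is the case $h_j=0$, so Theorems 1, 2, 3(a), 4 and 5 apply to it directly.

## 6 Examples

### 6.1 Lipschitz potentials

Laplace priors, hinge losses and quantile losses have convex Lipschitz potentials. In this case the logarithm disappears.

**Corollary 2.** *Consider a log-concave factorization with $J<\infty$, and take $H_i=h_i^2I_p$. Suppose that $U_i$ is $L_i$-Lipschitz on $\mathbb R^p$ whenever $h_i>0$, and put $L=\sum_{i:h_i>0}L_i$. Then*
$$
\|f-\tilde f\|\le\tfrac12h^2L(L+\sqrt J).
$$
*If all $h_i$ are positive, then $J\le L^2$ automatically, and $\|f-\tilde f\|\le h^2L^2$.*

For convex potentials and equal bandwidths, this replaces the order $hL\sqrt p$ of Vono et al. (2021, 2022) by $(hL)^2$. Durmus et al. (2018) have a bound of similar form for a different regularization, the Moreau envelope of a single potential.

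### 6.2 Rare events

Consider $n$ Bernoulli trials with a uniform prior. Subset $i$ has $k_i$ successes and $l_i$ failures, with totals $k$ and $l$. If $k_i=0$, then $f_i$ jumps at zero, and none of the three assumptions in Section 1 holds. However, when $k,l\ge2$, the moments of the beta distribution give
$$
J=n(n+1)\Big(\frac1{k-1}+\frac1{l-1}\Big),\qquad g_i=(n+1)\Big(\frac{l_i}l-\frac{k_i}k\Big).
$$
Two successes and two failures in the whole data set therefore give error $O(h^2)$ under every partition.

### 6.3 Normal location model

Take $n$ observations from $N(\theta,I_p)$, a flat prior, equal subset sizes and equal bandwidths. Then $J=np$ and $g_i=(n/m)(\bar X-\bar X_i)$, so $\sum_i|g_i|^2$ has sampling mean less than $np$. Bound (4) has order $h^2np\log(em)$. With the estimate of $r_0$ in Section 2, bound (1) has order at least $h^2np\,e^{p/2}$.

## 7 Concluding remarks

For log-concave factors, the worst-case error of the Weierstrass approximation is determined by the bandwidths, the Fisher information of the full posterior and the offsets. The smoothness of individual subsets does not enter.

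The sharpness in Theorem 2 is over a class, and particular smooth posteriors can have smaller error. Our assumptions also do not contain those behind (1), which allow smooth densities with no curvature bound on their logarithms. Matching lower bounds for general kernels and for multimodal posteriors remain open.

## Appendix

We use Prékopa's theorem (Prékopa, 1973): if $\phi(x,y)\ge0$ is jointly log-concave, then $\int\phi(x,y)\,dx$ is log-concave in $y$. In particular, Gaussian smoothing preserves log-concavity.

Unless stated otherwise, expectations include $\theta\sim f$, independent of the kernel variables. We write $E_Z$ for expectation with $\theta$ fixed. Put $u=\sqrt f$ and $q=C^{-1}\prod_iW_if_i$. For $f(\theta)>0$, define
$$
D_i(z)=\tfrac12\{U_i(\theta+z)+U_i(\theta-z)\}-U_i(\theta),\qquad D=\sum_iD_i .
$$
Each $D_i$ is even and convex in $z$, takes values in $[0,\infty]$, and vanishes at zero. Hence it is nondecreasing along rays. For fixed or random shifts $Y=(Y_1,\dots,Y_m)$, let
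$$
\varepsilon(Y)=E\big[1-e^{-\sum_iD_i(Y_i)}\big].
$$
By log-concavity, $u(\theta+z)u(\theta-z)=0$ whenever $u(\theta)=0$. Therefore, for fixed $z$,
$$
\omega(z):=E[1-e^{-D(z)}]=\tfrac12\int\{u(\theta+z)-u(\theta-z)\}^2d\theta\le\tfrac12E\langle\nabla U,z\rangle^2. \tag{5}
$$
The last step assumes $J<\infty$ and is the usual translation inequality in $W^{1,2}$. Note that $\omega_h=E\omega(h\xi)$.

### Preliminary lemmas

**Lemma 1.** *Offsets satisfying (2) exist, and any such offsets sum to zero. If $J<\infty$, then $g_i=E\nabla U_i$.*

**Proof.** The function $F$ is log-concave and $F(0)=1$. It is positive near zero, because the convex set $\{f>0\}$ contains a ball. It is finite everywhere, since $F(y)=\infty$ and $F(-\delta y)>0$ would force $F(0)=\infty$. Thus $-\log F$ has a subgradient at zero, which is (2). Since $F(v,\dots,v)=1$ for every $v$, we get $\sum_ig_i=0$.

Now let $J<\infty$, and fix $i$ and $v$. Put $r_s=f_i(\theta+sv)/f_i(\theta)$ and $X=\langle\nabla U_i(\theta),v\rangle$, which exists almost surely. We have
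$$
Er_s\le e^{-s\langle g_i,v\rangle},\qquad \sqrt{r_sr_{-s}}=e^{-D_i(sv)}\ge e^{-D(sv)}.
$$
With (5), these give $E(\sqrt{r_s}-\sqrt{r_{-s}})^2=O(s^2)$. Hence $EX^2<\infty$ by Fatou's lemma.

Convexity gives $r_{-s}\le e^{sX}$, so $r_s\ge e^{-2D(sv)}(1-sX)$. Taking expectations and using (5) again,
$$
e^{-s\langle g_i,v\rangle}\ge1-O(s^2)-sE[Xe^{-2D(sv)}].
$$
As $s\downarrow0$, dominated convergence gives $\langle g_i,v\rangle\le EX$. Replacing $v$ by $-v$ gives equality. ∎

**Lemma 2.** *If $w\ge0$ and $0<\int w\le e^\Lambda$ with $\Lambda\ge0$, then*
$$
\Big\|f-w\Big/\!\int w\Big\|\le\Lambda+\int(f-w)_+ . \tag{6}
$$
*For independent symmetric kernels, $q\ge f\,E_Ze^{-\sum_iD_i(Z_i)}$ on $\{f>0\}$, and*
$$
\int(f-q)_+\le\varepsilon(Z),\qquad 1-\varepsilon(Z)\le\int q\le\prod_iEe^{\langle g_i,Z_i\rangle}. \tag{7}
$$
*For Gaussian kernels, $0<\int q<\infty$.*

**Proof.** The distance in (6) is at most $\int(f-e^{-\Lambda}w)_+\le1-e^{-\Lambda}+\int(f-w)_+$. This step holds for any density $f$.

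By symmetry and the arithmetic-geometric mean inequality,
$$
W_if_i(\theta)=\tfrac12E_Z\{f_i(\theta+Z_i)+f_i(\theta-Z_i)\}\ge f_i(\theta)E_Ze^{-D_i(Z_i)}.
$$
Multiplying over $i$ gives the pointwise bound, and hence the first two inequalities in (7). The third follows from $\int q=EF(Z)$, inequality (2) and symmetry. Finally, a centered Gaussian vector charges every neighborhood of zero, and $F>0$ near zero. ∎

The next lemma is the maximal inequality. It is a functional analogue of the classical bound on the volume lost by an inner parallel body of a convex set.

**Lemma 3.** *Let $r\in\{1,2\}$, and let $w\in W^{1,r}(\mathbb R^p)$ be nonnegative and log-concave. For any vectors $z_1,\dots,z_k$,*
$$
\int\big|w(\theta)-\min_jw(\theta+z_j)\big|^rd\theta\le\int\max_j|\langle\nabla w(\theta),z_j\rangle|^rd\theta .
$$

**Proof.** For $s\in[0,1]$, put $v(\theta,s)=\min_jw(\theta+sz_j)$. Let $A_j(s)$ be the set of $\theta$ at which this minimum is positive and $j$ is the smallest index attaining it.

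We claim that the translated sets $A_j(s)+sz_j$ are disjoint. Suppose that $x$ lies in those with indices $j<l$, and put $d=s(z_l-z_j)$. Then $0<w(x)\le w(x+d)$ and $w(x)<w(x-d)$. This contradicts $w(x)^2\ge w(x+d)w(x-d)$, and the claim follows.

For each $s$ and almost every $\theta$,
$$
w(\theta+sz_j)=w(\theta)+\int_0^s\langle\nabla w(\theta+tz_j),z_j\rangle\,dt .
$$
Using these versions, $v(\theta,\cdot)$ is absolutely continuous for almost every $\theta$. Its derivative agrees almost everywhere with that of any minimizing term. Also, $\nabla w=0$ almost everywhere on $\{w=0\}$. Hence, for almost every $s$,
$$
\int|\partial_sv|^rd\theta=\sum_j\int_{A_j(s)+sz_j}|\langle\nabla w,z_j\rangle|^r\le\int\max_j|\langle\nabla w,z_j\rangle|^r .
$$
Integrating in $s$ and applying Jensen's inequality finishes the proof. ∎

**Lemma 4.** *(a) For the kernels of Theorem 4 and $J<\infty$, we have $\varepsilon(Z)\le\frac54E\max_i\langle\nabla U,Z_i\rangle^2$.*

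*(b) For Gaussian kernels, $\varepsilon(Z)\le4V\bar h$. If $J<\infty$, also $\varepsilon(Z)\le\frac54J\bar h^2$.*

**Proof.** Let $Z_i=h_i\xi_i$. For any $\tau\in(0,\infty)$,
$$
1-e^{-\sum_iD_i(Z_i)}\le 1\{\max_iD(Z_i)>\tau\}+\sum_iD_i(Z_i)1\{D(Z_i)\le\tau\},
$$
with the convention $\infty\cdot0=0$. The expectation of the last sum does not change if all the $\xi_i$ are replaced by one copy $\xi$. After this replacement, let $h_*$ be the largest $h_i$ with $D(h_i\xi)\le\tau$, or zero if there is none. By monotonicity along rays, the sum is at most $D(h_*\xi)\le\min\{\tau,D(h\xi)\}$.

Now average over an independent threshold $\tau$ with distribution function $\psi(x)=(1-e^{-x/2})^2$. Since $\int_0^x(1-\psi)=1-e^{-x}+2\psi(x)$, we obtain
$$
\varepsilon(Z)\le E\psi\big(\max_iD(Z_i)\big)+E\omega(h\xi)+2E\psi\big(D(h\xi)\big).
$$
The vector $h\xi$ has the law of one of the $Z_i$, and $1\ge e^{-D(z)/2}\ge\min_\pm u(\theta\pm z)/u(\theta)$. Therefore
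$$
\varepsilon(Z)\le E\omega(h\xi)+3E\int\big\{u(\theta)-\min_{i,\pm}u(\theta\pm Z_i)\big\}^2d\theta. \tag{8}
$$
Apply (5) to the first term. Apply Lemma 3 with $w=u$ and $r=2$ to the second, noting that $\nabla u=-\frac12u\nabla U$. This proves (a), with constant $\frac12+\frac34$.

For (b), we first reduce to $H_i=h_i^2I_p$ by the argument of Anderson's inequality. The function $z\mapsto E_Ze^{-D_i(z+Z_i)}$ is even and log-concave, so it is largest at zero. Adding independent $N(0,h_i^2I_p-H_i)$ noise to each $Z_i$ can therefore only increase $\varepsilon(Z)$.

After this reduction, $(\langle v,Z_i\rangle)_i$ has the law of $(|v|h_iN_i)_i$ for each fixed $v$. So (a) gives the bound $\frac54J\bar h^2$.

For the other bound, use $(\sqrt x-\sqrt y)^2\le|x-y|$ in (8) and in the identity in (5). This gives
$$
\varepsilon(Z)\le\tfrac12E\int|f(\theta+h\xi)-f(\theta-h\xi)|\,d\theta+3E\int\big|f(\theta)-\min_{i,\pm}f(\theta\pm Z_i)\big|\,d\theta .
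$$
With $f_\delta$ in place of $f$, the first term is at most $hV$. The second is at most $3V\,E\max_ih_i|N_i|\le3V\bar h$, by Lemma 3 with $r=1$. Both terms are continuous under $L^1$ convergence, so we may let $\delta\to0$. ∎

**Lemma 5.** *If $J<\infty$ and $y_1,\dots,y_m$ are fixed vectors of norm at most $\rho$, then $\varepsilon(y)\le\frac85\rho^2J$.*

**Proof.** We may assume $\rho>0$. Fix $\theta$, and put $d_i=D_i(y_i)$ and $S=\sum_id_i$. Let $\xi\sim N(0,I_p)$ and $A_i=\{D_i(\rho\xi)\ge d_i\}$.

The set $\{z:D_i(z)<d_i\}$ is convex and symmetric, and it omits $y_i$. By separation, it lies in a slab $|\langle v,z\rangle|\le\rho$ with $|v|=1$. Thus $P(A_i)\ge P(|N_1|>1)>5/16$.

Suppose $0<S<\infty$. We have $D(\rho\xi)\ge\sum_id_i1_{A_i}$, and $1-e^{-x}\ge x(1-e^{-S})/S$ on $[0,S]$. It follows that
$$
E_\xi[1-e^{-D(\rho\xi)}]\ge\tfrac5{16}(1-e^{-S}).
$$
This is trivial when $S=0$. It also holds when $S=\infty$, because then $D(\rho\xi)=\infty$ on some $A_i$. Averaging over $\theta$ and using (5) gives $\frac5{16}\varepsilon(y)\le\frac12\rho^2J$. ∎

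### Proofs of Theorems 1 and 4

Theorem 4, properness in Theorem 1, and inequality (4) follow from (6), (7) and Lemma 4. It remains to prove (3). Put
$$
y_i=-H_ig_i,\qquad a=J\bar h^2,\qquad b=\sqrt J\max_i|y_i| .
$$
If $b=0$, then (4) suffices, so assume $b>0$.

*Step 1: offsets become shifts.* Let $\bar f_i=f_ie^{\langle g_i,\cdot\rangle}$. These factors have the same product and the same $D_i$ as the $f_i$. For real $s$, define
$$
q_s(\theta)=C^{-1}\prod_iE_Z\bar f_i(\theta+sy_i+Z_i),\qquad R_s=q_s/f\ \text{ on }\{f>0\}.
$$
Tilting $N(0,H_i)$ by $e^{-\langle g_i,\cdot\rangle}$ gives $N(y_i,H_i)$. Since $\sum_ig_i=0$, it follows that $\tilde f\propto q_1$. By (2), $ER_s\le\int q_s\le1$ for every $s$. Thus (6) with $\Lambda=0$ gives
$$
\|f-\tilde f\|\le E(1-R_1)_+ . \tag{9}
$$

*Step 2: a square-root estimate.* By symmetry of $Z$ and the Cauchy–Schwarz inequality,
$$
\sqrt{R_sR_{-s}}\ge Q_s:=E_Ze^{-\sum_iD_i(sy_i+Z_i)} .
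$$
Lemma 4 gives $E(1-Q_0)\le\frac54a$. Convexity gives $D_i(sy_i+Z_i)\le\frac12D_i(2sy_i)+\frac12D_i(2Z_i)$. So by Lemmas 4 and 5,
$$
e_s:=E(1-Q_s)\le\varepsilon(2sy)+\varepsilon(2Z)\le6.4s^2b^2+5a .
$$
Put $T_s=(1-\sqrt{R_s})_+$. Since $\frac12(\sqrt{R_s}+\sqrt{R_{-s}})\ge\sqrt{Q_s}$,
$$
T_s\le(1-\sqrt{Q_s})+\tfrac12\big|\sqrt{R_s}-\sqrt{R_{-s}}\big| .
$$
Here $E(1-\sqrt{Q_s})^2\le e_s$ and $E(\sqrt{R_s}-\sqrt{R_{-s}})^2\le2e_s$. Minkowski's inequality now yields
$$
ET_s^2\le(1+2^{-1/2})^2e_s\le3(6.4s^2b^2+5a). \tag{10}
$$

*Step 3: interpolation.* If $b\ge\sqrt a$, then (9) and (10) give
$$
\|f-\tilde f\|\le2ET_1\le2\sqrt{34.2}\,b\le12b .
$$
Otherwise take $s=\sqrt a/b>1$, so that $ET_s^2\le34.2a$. For fixed $\theta$, the function $t\mapsto R_t$ is log-concave by Prékopa's theorem. Since $R_0\ge Q_0$ and $Q_0\le1$,
$$
R_1\ge R_0^{1-1/s}R_s^{1/s}\ge Q_0(1-T_s)^{2/s}.
$$
For $t\in[0,1]$ and $\beta>0$, we have $1-(1-t)^\beta\le\beta t+t^2$. For $\beta\ge1$ this follows from Bernoulli's inequality. For $\beta<1$, the power series of the left side begins with $\beta t$ and has nonnegative coefficients that sum to one. Therefore
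$$
E(1-R_1)_+\le E(1-Q_0)+\frac2sET_s+ET_s^2\le\frac54a+2\sqrt{34.2}\,b+34.2a .
$$
This is at most $36a+12b$, which proves (3). ∎

### Proof of Theorem 2

The upper bound follows from Theorem 1. For the lower bound, assume $h>0$. We give two constructions with integrable factors. Normalizing the factors changes neither $f$ nor $\tilde f$.

*The Fisher information term.* Put $M=\max_ih_i|N_i|$. The Gaussian Poincaré inequality, $\operatorname{Var}\phi(N)\le E|\nabla\phi(N)|^2$, gives $\operatorname{Var}(M^2)\le4h^2\bar h^2$. Thus $EM^4\le5\bar h^4$, and the Paley–Zygmund inequality gives $P(M>\bar h/2)\ge9/80$. By symmetry,
$$
P\big(\max_ih_iN_i>\bar h/2\big)\ge1/18. \tag{11}
$$

Let $d=\bar h/4$ and $J_1=\min\{J_0,1/(45\bar h^2)\}$. For $L\ge2pd$, take
$$
f_1(\theta)=\min\{1,(L-|\theta|)_+/d\}^2,\qquad f_i(\theta)=1\{|\theta|\le L\}\quad(i\ge2).
$$
These factors are log-concave and even, so their offsets vanish. Define the shells
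$$
S=\{L-d<|\theta|\le L\},\qquad A=\{L-2d<|\theta|\le L-d\}.
$$
Then $J(f)=4\operatorname{vol}(S)/(d^2C)$. This is continuous in $L$ and tends to zero as $L\to\infty$. At $L=2pd$ it is at least $4(1-e^{-1/2})d^{-2}>J_1$. We may therefore choose $L\ge2pd$ with $J(f)=J_1$.

In polar coordinates,
$$
\operatorname{vol}(A)/\operatorname{vol}(S)\ge\{1-d/(L-d)\}^{p-1}\ge1/2 .
$$
Since $f=1/C$ on $A$, we get $\int_Af\ge J_1d^2/8=J_1\bar h^2/128$.

For $\theta\in A$, the point $\theta+Z_i$ leaves the ball of radius $L$ whenever $\langle Z_i,\theta/|\theta|\rangle>2d$. So (11) gives $q\le\frac{17}{18}f$ on $A$. By (7) and Lemma 4, $\int q\ge1-\frac54J_1\bar h^2\ge\frac{35}{36}$. Hence $\tilde f\le\frac{34}{35}f$ on $A$, and
$$
\mathcal E\ge\frac1{35}\int_Af\ge\frac1{4480}\min\{J_0\bar h^2,1/45\}. \tag{12}
$$

*The offset term.* If $h^2J_0>1$, then (12) suffices. Otherwise, relabel so that $h_1=h$, and for small $\delta>0$ take
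$$
U_i(\theta)=\tfrac12\delta|\theta|^2+\tfrac12a_i\theta_1^2+b_i\theta_1 .
$$
Here $a_1=J_0-mp\delta$, $b_1=G$, $b_2=-G$, and all other $a_i$ and $b_i$ are zero. Then $J(f)=J_0$ and $\max_i|g_i|=G$.

As $\delta\to0$, the first marginals of $f$ and $\tilde f$ tend to $N(0,J_0^{-1})$ and $N(h^2G,J_0^{-1}+h^2)$. Testing on the event $\{\theta_1>0\}$ gives
$$
\mathcal E\ge P\big(0<N_1<h^2G\sqrt{J_0/2}\big)\ge c'\min\{1,h^2G\sqrt{J_0}\}
$$
for a universal $c'>0$. Together with (12), this proves the theorem. ∎

### Proof of Theorem 3

Part (a) follows from (6), (7) and Lemma 4(b).

For (b), let $\hat u$ be the unitary Fourier transform of $u$. By Plancherel's identity,
$$
\omega_h=\int(1-e^{-2h^2|\zeta|^2})|\hat u(\zeta)|^2d\zeta .
$$
Monotone convergence gives $\omega_h/h^2\to J/2=\infty$. Moreover,
$$
\varepsilon(Z)\le\sum_iE[1-e^{-D(Z_i)}]=m\omega_h .
$$
So Lemma 2 gives $\|f-\tilde f\|\le m\omega_h+O(h^2)$, which is the upper bound.

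Now take $f_i=f^{1/m}$. As $m\ge2$, Jensen's inequality gives $q=(W_1f^{1/m})^m\le(W_1u)^2$. Hence
$$
\int q\le\int e^{-h^2|\zeta|^2}|\hat u(\zeta)|^2d\zeta\le1-\omega_h/2. \tag{13}
$$

Let $B$ be a compact subset of the interior of $\{f>0\}$, with positive measure. Choose a smooth $\chi\ge1_B$ with compact support in that interior, where $U$ is locally bounded. For small $z$,
$$
\int\chi(\theta)D(z)\,d\theta=\tfrac12\int U(\theta)\{\chi(\theta+z)+\chi(\theta-z)-2\chi(\theta)\}\,d\theta=O(|z|^2).
$$
Since $f$ is bounded, there is a constant $c_B$ such that $\int_Bf(1-e^{-D(z)})\le c_B|z|^2$ for small $z$. The left side is at most one, so after enlarging $c_B$ this holds for all $z$.

The pointwise bound in Lemma 2 now gives $\int_Bq\ge\int_Bf-O(h^2)$. With (13), we obtain
$$
\|f-\tilde f\|\ge\int_B(\tilde f-f)\ge\frac{\omega_h}2\int_Bf-O(h^2).
$$
Divide by $\omega_h$, let $h\to0$, and then let $\int_Bf\to1$. This proves (b). The final assertion follows from (b) and Theorem 1. ∎

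### Proof of Theorem 5

We write each factor as a mixture of log-concave functions, using the standard Gaussian augmentation known as the Hubbard–Stratonovich transform. Let $\varphi$ be the $N(0,I_p)$ density, and put
$$
f_i(\theta;\zeta_i)=f_i(\theta)\varphi(\zeta_i-\sqrt{\lambda_i}\,\theta).
$$
This function is log-concave in $\theta$ and integrates over $\zeta_i$ to $f_i(\theta)$. Give $(\theta,\zeta)$ the joint density $C^{-1}\prod_if_i(\theta;\zeta_i)$. Then $\theta\sim f$, and the vectors $\xi_i=\zeta_i-\sqrt{\lambda_i}\,\theta$ are standard normal, independent of each other and of $\theta$.

For each $\zeta$, these factors form a log-concave factorization of the conditional density $f_\zeta$. Denote the associated quantities by $q_\zeta$, $J_\zeta$ and $g_i(\zeta)$. We have $J_\zeta<\infty$, because $\sqrt\varphi$ and its gradient are bounded. The $i$th potential has gradient $\nabla U_i-\sqrt{\lambda_i}\,\xi_i$. Hence, using Lemma 1,
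$$
EJ_\zeta=J+p\sum_i\lambda_i,\qquad g_i(\zeta)=E[\nabla U_i-\sqrt{\lambda_i}\,\xi_i\mid\zeta].
$$

By Tonelli's theorem, $f$ and $q$ are the averages of $f_\zeta$ and $q_\zeta$ over the marginal law of $\zeta$. In particular, $\int q>0$. From (7) and Lemma 4,
$$
\int(f-q)_+\le E\int(f_\zeta-q_\zeta)_+\le\frac54\bar h^2\Big(J+p\sum_i\lambda_i\Big).
$$
From (7), conditional Jensen's inequality and a Gaussian integral,
$$
\begin{aligned}
\int q&\le E\exp\Big(\frac12\sum_ih_i^2|\nabla U_i-\sqrt{\lambda_i}\,\xi_i|^2\Big)\\
&=\prod_i(1-\lambda_ih_i^2)^{-p/2}\;E_f\exp\Big(\sum_i\frac{h_i^2|\nabla U_i|^2}{2(1-\lambda_ih_i^2)}\Big).
\end{aligned}
$$
For $0\le x\le1/2$, we have $2(1-x)\ge1$ and $-\log(1-x)\le2x$. The result now follows from (6). ∎

### Proofs of the corollaries

**Proof of Corollary 1.** We include the contraction argument to show that it needs no smoothness. Let $P$ be the transition operator of the $\theta$ chain. For bounded $\phi$, put $\phi_*=\phi*N(0,h^2I_p/m)$. For a unit vector $v$,
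$$
\partial_vP\phi(\theta)=h^{-2}\operatorname{Cov}\Big(\phi_*(\bar t),\sum_i\langle v,t_i\rangle\ \Big|\ \theta\Big).
$$
Under a $\kappa$-strongly log-concave law, an $\ell$-Lipschitz function has variance at most $\ell^2/\kappa$ (Brascamp and Lieb, 1976). This applies to $(t_1,\dots,t_m)$ given $\theta$, with $\kappa=\alpha+h^{-2}$. The two functions in the covariance have Lipschitz constants at most $\operatorname{Lip}(\phi_*)/\sqrt m$ and $\sqrt m$. Hence
$$
\operatorname{Lip}(P\phi)\le\operatorname{Lip}(\phi_*)/(1+\alpha h^2).
$$
We always have $\operatorname{Lip}(\phi_*)\le\operatorname{Lip}(\phi)$, and $\operatorname{Lip}(\phi_*)\le\sqrt m/h$ when $\phi$ is an indicator. So for indicators, $\operatorname{Lip}(P^k\phi)\le\sqrt m\,h^{-1}(1+\alpha h^2)^{-k}$. Invariance of $\tilde f$ then bounds $\|\mu_k-\tilde f\|$ by the second term in the corollary. Inequality (3) bounds $\|\tilde f-f\|$ by the first. ∎

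**Proof of Corollary 2.** Put $A=\sum_{i:h_i>0}U_i$ and $A_t=A*N(0,tI_p)$, so that $|\nabla A_t|\le L$. By $1-e^{-x}\le x$ and monotonicity along rays,
$$
\varepsilon(Z)\le\sum_{i:h_i>0}ED_i(h\xi)=E_f(A_{h^2}-A).
$$
Since $J<\infty$, we have $f\in W^{1,1}$. The heat equation and integration by parts give
$$
E_f(A_{h^2}-A)=\frac12\int_0^{h^2}E_f\langle\nabla A_t,\nabla U\rangle\,dt\le\frac12h^2L\sqrt J .
$$
By Lemma 1, $\sum_ih_i^2|g_i|^2\le h^2L^2$, and Lemma 2 gives the first claim. If all $h_i$ are positive, then $U$ is $L$-Lipschitz, so $u\in W^{1,2}$ and $J\le L^2$. ∎

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

Durmus, A., Moulines, E. and Pereyra, M. (2018). Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM Journal on Imaging Sciences*, 11, 473–506.

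Plassier, V., Vono, M., Durmus, A. and Moulines, E. (2021). DG-LMC: a turn-key and scalable synchronous distributed MCMC algorithm via Langevin Monte Carlo within Gibbs. *Proceedings of the International Conference on Machine Learning*, 8577–8587.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rendell, L. J., Johansen, A. M., Lee, A. and Whiteley, N. (2021). Global consensus Monte Carlo. *Journal of Computational and Graphical Statistics*, 30, 249–259.

Vono, M., Dobigeon, N. and Chainais, P. (2019). Split-and-augmented Gibbs sampler: application to large-scale inference problems. *IEEE Transactions on Signal Processing*, 67, 1648–1661.

Vono, M., Dobigeon, N. and Chainais, P. (2021). Asymptotically exact data augmentation: models, properties, and algorithms. *Journal of Computational and Graphical Statistics*, 30, 335–348.

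Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *Journal of Machine Learning Research*, 23.

Wang, W., Weare, J. and Dinner, A. R. (2026). Composing diffusion priors with explicit physical context via generative Gibbs sampling. arXiv:2605.10642.

Wang, X. and Dunson, D. B. (2013). Parallelizing MCMC via Weierstrass sampler. arXiv:1312.4605.
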